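\documentclass[draftcls,11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}

\begin{document}

\title{Optimal Trade-offs between Approximation and Computation in Multi-Robot Task Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many utility evaluations a multi-robot system needs to obtain a fraction $p$ of the optimal allocation value. For $r$ tasks, $k$ agents with submodular utilities and $n=rk$ task-agent pairs, the sample greedy algorithm of Shin, Li and Segui-Gasco uses $O(pnr)$ evaluations, and linear-time techniques reduce this to $O(pn)$. We show that the right dependence on $p$ is cubic. For large teams with many tasks per agent, $\Theta(p^3n)$ evaluations are necessary and sufficient, for both monotone and non-monotone utilities. The busiest agent needs $\Theta(p^2r)$ evaluations, and one decentralised algorithm attains both bounds. For all $r$ and $k\ge1000/p$, the total cost is at least of order $p^3n+p^{3/2}r\sqrt k+p^2k\min\{r,k\}+pk$. Our algorithms match this up to an additive term $k$ and a factor polylogarithmic in $1/p$.
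\end{abstract}

\section{Introduction}

Teams of robots are attractive for surveillance, inspection and search because they can serve many locations at once. To benefit from this, a team must decide which robot performs which task. A common model gives each of $k$ agents a non-negative submodular utility on a set of $r$ tasks, and asks for disjoint task sets of the largest total utility. One evaluation of a utility may require planning a route, so computational complexity is measured by counting evaluations. Both the total count and the count of an individual agent matter. We write $n=rk$ for the number of task-agent pairs.

The problem is NP-hard, and much of the literature concerns the best guarantee available at polynomial cost. For monotone utilities, greedy auctions give $1/2$ \cite{LLN} and can be decentralised through consensus \cite{Choi}. The continuous greedy algorithm gives $1-1/e$ \cite{Von}, which is optimal \cite{MSV}. For non-monotone utilities, algorithms for matroid constraints give $0.401$ \cite{BF} and, recently, $4/9-\epsilon$ \cite{AL}.

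Another line of work accepts a weaker guarantee in return for a lower cost. Building on \cite{FHK}, Shin, Li and Segui-Gasco \cite{SLS} proposed Decentralised Sample-based Task Allocation (DSTA), in which each agent keeps each task with probability $p$. For $p\le1/2$, their main theorem gives a guarantee of $p$ for monotone utilities and $p(1-p)$ for non-monotone ones. The total complexity is $O(pnr)$ and the individual complexity is $O(pr^2)$. The extra factor $r$ can be removed, since constant guarantees are available with $O(n)$ evaluations \cite{CK,FKK,GNS,BDKP}, including $1-1/e-\epsilon$ in the monotone case \cite{Poisson}. Running such an algorithm on a sample gives a guarantee of order $p$ at total cost $O(pn)$. Kuhnle \cite{Kuhnle} obtained the same rate under a cardinality constraint by merging elements into blocks. To our knowledge, $O(pn)$ is the best bound for task allocation that follows from the literature. The closest lower bounds concern a cardinality constraint \cite{Kuhnle,LFKK,PR}. In particular, Peng and Rubinstein \cite{PR} showed that a constant guarantee needs linearly many evaluations there, up to polylogarithmic factors in the size of the ground set.

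These results leave open whether the cost must be proportional to the guarantee. This paper shows that it need not be, and that the total complexity is governed by
\begin{equation}\label{eq:psi}
\Psi=p^3n+p^{3/2}r\sqrt k+p^2k\min\{r,k\}+pk .
\end{equation}
There are three contributions. First, a simple algorithm named BSTA (Bundled Sample-based Task Allocation) keeps both guarantees of DSTA for every $p\le1/2$, with individual complexity $O(p^2r+p)$. Second, our main algorithm, GSTA (Group-tested Sample-based Task Allocation), has guarantee $p\le1/300$ for monotone and non-monotone utilities. Its total complexity is $O(p^3n)$ when $k$ and $r/k$ are large in terms of $1/p$. Third, for $p\ge1000/k$, every algorithm with guarantee $p$, even a centralised one, has total complexity $\Omega(\Psi)$ and individual complexity $\Omega(p^2r+p)$. None of these bounds loses a factor $\log n$. The improvement concerns the cost of a given guarantee; we do not raise the largest guarantee available at polynomial cost.

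Section~\ref{sec:pre} fixes the model and recalls three known facts. Section~\ref{sec:alg} describes the algorithms, which are analysed in Section~\ref{sec:ana}. Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

This section collects the definitions and the known results used in the analysis.

\begin{definition}[Marginal gain and submodularity]
For $f:2^{\TT}\to\mathbb R$, let $\Delta f(X|S)=f(S\cup X)-f(S)$, and write $\Delta f(j|S)$ when $X=\{j\}$. The function is \emph{submodular} if $\Delta f(j|S)\ge\Delta f(j|S')$ whenever $S\subseteq S'$ and $j\notin S'$. It is \emph{monotone} if all marginal gains are non-negative.
\end{definition}

\begin{definition}[Task allocation]
There are a set $\TT$ of $r$ tasks and agents $1,\dots,k$. Agent $a$ has a submodular utility $f_a:2^{\TT}\to\mathbb R_{\ge0}$ with $f_a(\emptyset)=0$. An allocation consists of disjoint sets $\TT_1,\dots,\TT_k\subseteq\TT$, and its value is $\sum_af_a(\TT_a)$. We fix an optimal allocation $(O_a)$ and denote its value by $\OPT$.
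\end{definition}

Utilities are not assumed to be monotone unless this is stated. They always satisfy $f_a(X\cup Y)\le f_a(X)+f_a(Y)$.

\begin{definition}[Guarantee and complexity]
An \emph{evaluation} returns the exact value $f_a(S)$ for one agent $a$ and one set $S$. A randomised algorithm has \emph{guarantee} $p$ if the expected value $\ALG$ of its output is at least $p\,\OPT$ on every instance. Its \emph{total complexity} is the worst case, over instances, of the expected number of evaluations. Its \emph{individual complexity} is the worst case, over instances and agents $a$, of the expected number of evaluations of $f_a$.
\end{definition}

This is the model of \cite{SLS}. We write $S(x)$ for a random set that contains each element of $S$ independently with probability $x$. We also write $y^+=\max\{y,0\}$, $y^-=\max\{-y,0\}$ and $\lambda=\ln(1/p)$. All constants hidden in asymptotic notation are absolute.

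\begin{claim}[\cite{BFNS}]\label{cl:sparse}
If $g$ is non-negative and submodular, and a random set $S$ contains each element with probability at most $x$, then $\E[g(S)]\ge(1-x)g(\emptyset)$. Independence is not required.
\end{claim}

\begin{claim}[\cite{Von,FMV}]\label{cl:random}
If $g$ is non-negative and submodular on a ground set $N$, then $x\mapsto\E[g(N(x))]$ is concave on $[0,1]$, and $\E[g(N(1/2))]\ge\frac14\max_Sg(S)$.
\end{claim}

\begin{claim}[Efron--Stein inequality, see {\cite[Theorem 3.1]{BLM}}]\label{cl:ES}
Let $W$ be a bounded function of independent variables, and let $W_i$ be any bounded function of all of them except the $i$th. Then $\Var W\le\sum_i\E[(W-W_i)^2]$.
\end{claim}

\section{Algorithm}\label{sec:alg}

This section first presents BSTA and then GSTA, which uses BSTA as a subroutine.

BSTA is given in Algorithm~\ref{alg:bsta}. It combines the sampling of \cite{SLS}, the sequential auction of \cite{LLN} and blocks of elements as in \cite{Kuhnle}. Each auction is one max-consensus, with ties broken by agent index. A bid for the empty set needs no evaluation, and any other bid needs one.

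\begin{algorithm}
\caption{BSTA for Agent $a$, with parameter $p\in(0,1/2]$}\label{alg:bsta}
\begin{algorithmic}[1]
\State \textbf{if} $p>1/32$ \textbf{then} $\sigma\gets p$, $s\gets1$ \textbf{else} $\sigma\gets8p$, $s\gets\lfloor1/(2\sigma)\rfloor$
\State Cut $\TT$ into $\lceil r/s\rceil$ bundles of at most $s$ tasks, the same for all agents; $\TT_a\gets\emptyset$
\For{each bundle $B$}
\State $X_{a,B}\gets\emptyset$
\State With probability $\sigma$, \emph{sample} $B$: set $X_{a,B}\gets B$ if $s=1$, and $X_{a,B}\gets B(1/2)$ otherwise
\State Bid $\Delta f_a(X_{a,B}|\TT_a)$; if this bid is positive and wins, $\TT_a\gets\TT_a\cup X_{a,B}$
\EndFor
\State \Return $\TT_a$
\end{algorithmic}
\end{algorithm}

The intuition behind GSTA is as follows. Sampling leaves about $pn$ pairs. A task is worth finding only if its marginal gain is about $1/p$ times the value that the algorithm collects per task. The sum of $1/p^2$ small marginal gains fluctuates only by the square root of their number, so a single large gain remains visible among them. A few evaluations can therefore dismiss a group of $1/p^2$ sampled tasks. The obstacles are marginal gains of intermediate size and negative marginal gains, both of which cause false alarms.

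GSTA is defined for $p\le1/300$ and $r\ge k$, and is summarised in Algorithm~\ref{alg:gsta}. Its parameters are
\[
q=9p\le\tfrac1{32},\qquad L=\lceil q^2k\rceil,\qquad\gamma=q/L,
\]
together with the largest power of two $b=2^d$ such that $b\le(32q)^{-2}$. Each task $j$ has a price $v_j$, and agent $a$ keeps the set $A_a$ of all tasks it has ever claimed. When $j\notin A_a$ is \emph{offered} to $a$, the agent computes $\Delta f_a(j|A_a)$. If this exceeds $2v_j$, the agent \emph{claims} $j$: it sets $v_j$ to this marginal gain and adds $j$ to $A_a$. This rule comes from streaming algorithms \cite{CK}; measuring gains against all past claims follows \cite{BDKP}.

\begin{algorithm}
\caption{GSTA}\label{alg:gsta}
\begin{algorithmic}[1]
\Statex \textbf{Phase 1}
\For{$\lceil16\ln(1/q)\rceil$ independent trials}
\State Evaluate the allocation that gives each task to an independent uniformly random agent
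\State For each $a$, evaluate the allocation that gives $\TT(1/2)$ to $a$ and nothing to the others
\EndFor
\State Keep the best of these allocations, of value $Z_0$; \textbf{if} $k<2/q$ \textbf{then return} it
\Statex \textbf{Phase 2}
\State $v_j\gets0$ for all $j\in\TT$
\For{$a=1,\dots,k$} \Comment{the turn of agent $a$}
\State $A_a\gets\emptyset$, \ $Z_a\gets Z_0+\sum_jv_j$, \ $\mu_a\gets Z_a/(qr)$, \ $z_a\gets\mu_a\sqrt{qk}$
\For{$L$ rounds}
\State If this turn has used more than $q^2r$ evaluations, $a$ \emph{withdraws} and its turn ends
\State $D\gets(\TT\setminus A_a)(\gamma)$; \ $X=\{x_1,\dots,x_\ell\}\gets D(1/2)$, listed in a fixed order of $\TT$
\State Run \textsc{Sweep} and \textsc{Search}; the tasks they report are the \emph{candidates}
\State If $\mu_a=0$, or once they need more than $|D|$ evaluations, take all of $D$ as candidates instead\label{ln:cap}
\State Offer the candidates in $X$ in their order, and then the other candidates
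\EndFor
\EndFor
\State Give each claimed task to its last claimant, and let $G\gets\sum_jv_j$
\Statex \textbf{Phase 3}
\State The agents that withdrew run BSTA on $\TT$ with parameter $q$, obtaining an allocation of value $Z'$
\State \Return the allocation of Phase 1, 2 or 3, according to which of $Z_0$, $G$, $Z'$ is largest
\end{algorithmic}
\end{algorithm}

Within a round we write $A$ for the set $A_a$ at its start, and abbreviate $\mu=\mu_a$ and $z=z_a$. The two procedures use independent random choices.

\textsc{Search} looks for large marginal gains. The \emph{threshold} $\theta_j$ of a task $j\notin A$ is the least of $\mu,2\mu,4\mu,\dots$ that is at least $v_j/q$. The tasks of $D$ with equal threshold are cut into as few groups of size at most $b$ as possible; these groups have depth $0$. A group with one task reports that task. A larger group $I$, with depth $i$ and threshold $\theta$, undergoes $i+2$ independent tests. A test draws $Y=D(1/2)$ and $Y'=(Y\setminus I)\cup I(1/2)$, and it \emph{fires} if
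\[
|f_a(A\cup Y)-f_a(A\cup Y')|\ge\theta/2 .
\]
If some test fires, $I$ is halved into two groups of depth $i+1$, which are treated in the same way. Otherwise $I$ is discarded. The test adapts the independence test for juntas \cite{FKRSS}, and the square-root cancellation is the one used to find heavy hitters \cite{CCF}.

\textsc{Sweep} turns marginal gains of intermediate size into claims. It draws $U$ uniformly from $[0,1)$ and defines the levels
\[
\nu_i=\big\lfloor U+f_a(A\cup\{x_1,\dots,x_i\})/z\big\rfloor,\qquad0\le i\le\ell,
\]
which are evaluated only when needed. The index range $(0,\ell]$ is cut into $\lceil\ell/b\rceil$ intervals of length at most $b$. An interval $(i,i']$ is discarded if $\nu_{i'}\le\nu_i$. Otherwise it reports $x_{i'}$ if its length is one, and is halved and treated recursively if it is longer.

\begin{remark}
Only agent $a$ ever evaluates $f_a$. Phase 1 needs a shared random seed and the aggregation of sums and maxima over the network. Phase 2 needs a single message, holding the prices and the last claimants, to visit the agents in any fixed order. No estimate of $\OPT$ is required.
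\end{remark}

\section{Analysis}\label{sec:ana}

This section analyses both algorithms. As in \cite{SLS}, consensus among the agents is assumed to converge.

\subsection{Algorithm Analysis}

We first introduce some quantities for GSTA that play no role in its execution. Let
\[
\phi_a(x)=\E[f_a(\TT(x))],\qquad V=\sum_a\phi_a(1/k),\qquad M=\max_{a,S}f_a(S).
\]
Thus $V$ is the expected value of a uniformly random allocation, and $\OPT\le kM$. With Claim~\ref{cl:random} this gives
\begin{equation}\label{eq:Z0}
\E[Z_0]\ge\max\{V,M/4\}.
\end{equation}
Phase 2 is reached only if $k\ge2/q$. In that case $z_a\ge\mu_a$ and $2/k\le\gamma\le\min\{q,1/(qk)\}$. For the lower bound on $\gamma$, note that either $L=1$ and $\gamma=q$, or $L\le2q^2k$. Concavity and $\phi_a(0)=0$ then give
\begin{equation}\label{eq:conc}
\sum_a\phi_a(x)\le xkV\qquad\text{for }x\in\{\gamma/2,\gamma\}.
\end{equation}
For a fixed $A$, the sets $A\cup(\TT\setminus A)(x)$ and $A\cup\TT(x)$ have the same distribution, so
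\begin{equation}\label{eq:sub}
\E\big[f_a(A\cup(\TT\setminus A)(x))\big]\le f_a(A)+\phi_a(x).
\end{equation}

Let $G_a$ be the increase of $\sum_jv_j$ during the turn of $a$, so that $G=\sum_aG_a$. A claim with marginal gain $y$ raises $f_a(A_a)$ by $y$, and raises a price by an amount between $y/2$ and $y$. Hence
\begin{equation}\label{eq:price}
G_a\le M,\qquad\text{and}\qquad f_a(A_a)\le2G_a\ \text{ at all times}.
\end{equation}
The allocation of Phase 2 has value at least $G$. To see this, add the tasks that $a$ finally owns in the order in which it claimed them. By submodularity, each contributes at least its final price.

Within a round, let $\Gamma$ be the increase of $\sum_jv_j$, and put
\[
\delta_j=\Delta f_a\big(j\,|\,(A\cup D)\setminus\{j\}\big)\quad(j\notin A),\qquad H=\sum_{j\in D}\delta_j^- .
\]
Every marginal gain of $j$ at a subset of $(A\cup D)\setminus\{j\}$ is at least $\delta_j$. The tasks outside $A$ still have the prices they had at the start of the turn.

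Finally, for $\mu>0$ we analyse \textsc{Sweep} and \textsc{Search} as if they always ran to completion. Their \emph{work} is their number of evaluations plus their number of reports. By line~\ref{ln:cap}, the actual round offers every task that they would report. It uses at most twice their work in evaluations, and never more than $2|D|$.

\subsection{Performance Analysis}

The performance of the two algorithms is stated in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For $0<p\le1/2$, BSTA has guarantee $p$ for monotone utilities and $p(1-p)$ for non-monotone utilities. If $p\le1/32$, its guarantee is $p$ in both cases. It has individual complexity $O(p^2r+p)$ and total complexity $O(p^2n+pk)$, and it holds at most $32pr+1$ auctions.
\item[(b)] For $0<p\le1/300$ and $r\ge k$, GSTA has guarantee $p$ for monotone and non-monotone utilities. Its total complexity is
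\[
O\big(p^3n+\lambda^4p^{3/2}r\sqrt k+\lambda p^2k^2+\lambda k\big),
\]
and its individual complexity is $O\big(p^2r+r\min\{p,1/(pk)\}+\lambda\big)$.
\end{enumerate}
\end{theorem}

Most of the effort goes into the total complexity of GSTA. Lemma~\ref{lem:neg} controls negative marginal gains, and Lemma~\ref{lem:scale} shows that Phase 1 provides a suitable scale. Lemma~\ref{lem:search} bounds the cost of false alarms, and Lemma~\ref{lem:sweep} charges this cost to the increase of the prices.

\begin{lemma}\label{lem:neg}
Let $A\subseteq\TT$ be fixed, let $x\le1/2$, and let $S=(\TT\setminus A)(x)$. Then
\[
\E\sum_{j\in S}\Delta f_a\big(j\,|\,(A\cup S)\setminus\{j\}\big)^-\le2x\,\E[f_a(A\cup S)].
\]
\end{lemma}

\begin{IEEEproof}
The marginal gain of $j$ does not depend on whether $j\in S$. The left side therefore equals $\frac x{1-x}\E\sum_{j\notin A\cup S}\Delta f_a(j|A\cup S)^-$. If $N$ is the set of tasks with negative marginal gain at $A\cup S$, then
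\[
0\le f_a(A\cup S\cup N)\le f_a(A\cup S)-\sum_{j\in N}\Delta f_a(j|A\cup S)^-,
\]
which proves the bound.
\end{IEEEproof}

\begin{lemma}\label{lem:scale}
If $k\ge2$, then $Z_0\ge\max\{M,V\}/192$ with probability at least $1-q^2$.
\end{lemma}

\begin{IEEEproof}
It suffices to show that one trial reaches this value with probability at least $1/8$.

Suppose that $V\le24M$, and let $a$ attain $M$. The variable $f_a(\TT(1/2))$ is at most $M$ and has mean at least $M/4$. It is therefore at least $M/8$ with probability at least $1/8$.

Suppose that $V>24M$. Let $(S_a)$ be the uniformly random allocation and $W$ its value. Let $W_j$ be the value after task $j$ is removed, so that $|W-W_j|\le M$. Submodularity gives $\sum_{j\in S_a}\Delta f_a(j|S_a\setminus\{j\})\le f_a(S_a)$. Using $|y|=y+2y^-$ and Lemma~\ref{lem:neg}, we obtain $\E\sum_j|W-W_j|\le(1+4/k)V\le3V$. Claim~\ref{cl:ES} gives $\Var W\le3MV$. By Chebyshev's inequality, $\Pr[W<V/2]\le12M/V\le1/2$.
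\end{IEEEproof}

In the next two lemmas, $\mu>0$, and the state at the start of the round and the set $D$ are fixed. For $j\in D$ and $Y\subseteq D$, define
\[
\partial_j(Y)=\Delta f_a\big(j\,|\,(A\cup Y)\setminus\{j\}\big),\qquad
\psi_j(y)=\begin{cases}\min\{1,(y/\mu)^2\}&\text{if }y>2v_j,\\0&\text{otherwise.}\end{cases}
\]
The function $\psi_j$ is non-decreasing. With $Y=D(1/2)$, put
\[
\eta_j=\delta_j^-/\mu+\E[\psi_j(\partial_j(Y))],\qquad\eta=\sum_{j\in D}\eta_j .
\]

\begin{lemma}\label{lem:search}
\textsc{Search} reports each $j\in D$ with $\delta_j\ge\theta_j$ with probability at least $1/2$. Its expected work is $O(m_0+\lambda^3\eta)$, where $m_0$ is the number of groups of depth $0$.
\end{lemma}

\begin{IEEEproof}
Write $g(Y)=f_a(A\cup Y)$, and consider one test of a group $I$ with threshold $\theta$.

Suppose that $j\in I$ and $\delta_j\ge\theta$. Fix all choices in the test except whether $j\in Y'$. The two possible values of $g(Y')$ differ by at least $\theta$, so at least one of them fires the test. Hence $j$ is lost at depth $i$ with probability at most $2^{-(i+2)}$. These probabilities sum to at most $1/2$.

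For the work, we first show that
\begin{equation}\label{eq:fire}
\Pr[\text{the test fires}]\le32\sum_{j\in I}\E\min\{1,(\partial_j(Y)/\theta)^2\}.
\end{equation}
Condition on $Y\setminus I$, so that $Y$ and $Y'$ are independent and identically distributed. Let $\bar g$ be a median of $g(Y)$, and let $\alpha=\Pr[|g(Y)-\bar g|\ge\theta/4]$. The test fires with probability at most $2\alpha$. Let $\hat g$ be $g-\bar g$ clipped to $[-\theta/4,\theta/4]$. If $g(Y)\ge\bar g+\theta/4$ and $g(Y')\le\bar g$, or if $g(Y)\le\bar g-\theta/4$ and $g(Y')\ge\bar g$, then $|\hat g(Y)-\hat g(Y')|\ge\theta/4$. These events have total probability at least $\alpha/2$. Therefore
\[
\frac{\alpha\theta^2}{64}\le\frac12\E\big[(\hat g(Y)-\hat g(Y'))^2\big]=\Var\hat g(Y)\le\frac14\sum_{j\in I}\E\min\{\theta^2,\partial_j(Y)^2\}.
\]
The last step is Claim~\ref{cl:ES}, with $W_j$ the average of $\hat g$ over the two states of $j$. Averaging over $Y\setminus I$ proves \eqref{eq:fire}.

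Since $\theta\ge\max\{\mu,v_j/q\}$, every real $y$ satisfies
\[
\min\{1,(y/\theta)^2\}\le y^-/\mu+4q^2+\psi_j(y).
\]
The three terms cover the cases $y<0$, $0\le y\le2v_j$ and $y>2v_j$. A group $I$ of depth $i$ has at most $b2^{-i}$ tasks. Once reached, it is thus halved with probability at most
\[
32(i+2)\Big(4q^2b2^{-i}+\sum_{j\in I}\eta_j\Big)\le\frac14+32(i+2)\sum_{j\in I}\eta_j ,
\]
where we used $(i+2)2^{-i}\le2$ and $q^2b\le2^{-10}$.

Let $m_i$ be the expected number of groups reached at depth $i$. The possible groups of a given depth are disjoint, so $m_{i+1}\le m_i/2+64(i+2)\eta$. It follows that $m_i\le2^{-i}m_0+128(d+2)\eta$ for $i\le d$. The expected work is at most $\sum_{i=0}^d2(i+2)m_i$, and $d=O(\lambda)$.
\end{IEEEproof}

\begin{lemma}\label{lem:sweep}
The expected work of \textsc{Sweep} is $O\big(1+|D|/b+\lambda\,(\E[\Delta f_a(X|A)]+H)/z\big)$. Moreover,
\[
\eta\le\frac{4z}{\mu^2}\,\E[\Gamma]+\frac{3H}\mu .
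\]
\end{lemma}

\begin{IEEEproof}
Fix $X$, and let $y_i=\Delta f_a(x_i|A\cup\{x_1,\dots,x_{i-1}\})$. Then $\sum_iy_i^-\le H$ and $\sum_iy_i^+\le\Delta f_a(X|A)+H$. Call an index $i$ \emph{rising} if $\nu_i>\nu_{i-1}$. Since $U$ is uniform,
\[
\Pr[i\text{ is rising}]=\min\{1,y_i^+/z\},\qquad\E[(\nu_{i-1}-\nu_i)^+]=y_i^-/z .
\]
Every interval that is not discarded contains a rising index, and each index lies in at most $d+1$ intervals. This gives the bound on the work.

A rising index that is not reported lies in a discarded interval. In such an interval, the number of rising indices is at most the sum of the drops $(\nu_{i-1}-\nu_i)^+$. Discarded intervals are disjoint, so the expected number of unreported rising indices is at most $H/z$.

Suppose that $x_i$ is reported and $y_i>2v_{x_i}$. When $x_i$ is offered, $A_a\subseteq A\cup\{x_1,\dots,x_{i-1}\}$, so its marginal gain is at least $y_i$. It is therefore claimed, and its price rises by at least $y_i/2\ge\min\{y_i,\mu\}/2$. Using $z\ge\mu$, we get
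\[
2\,\E[\Gamma\mid X]\ \ge\sum_{i:\,y_i>2v_{x_i}}\min\{y_i,\mu\}\min\{1,y_i/z\}-\frac{\mu H}z\ \ge\ \frac{\mu^2}z\sum_i\psi_{x_i}(y_i)-\frac{\mu H}z .
\]
Now average over $X=D(1/2)$. The quantity $\partial_j(X)$ is independent of the event $j\in X$, and $\partial_{x_i}(X)\le y_i$. Hence
\[
\sum_{j\in D}\E[\psi_j(\partial_j(X))]=2\,\E\sum_{j\in X}\psi_j(\partial_j(X))\le2\,\E\sum_i\psi_{x_i}(y_i)\le\frac{4z}{\mu^2}\E[\Gamma]+\frac{2H}\mu .
\]
Adding $H/\mu$ completes the proof.
\end{IEEEproof}

With these lemmas in place, we prove the two parts of the theorem in turn.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
In both parameter ranges, $s\ge1/(32p)$ and $\sigma\le8p$. There are thus at most $32pr+1$ bundles, and each agent makes at most $8p(32pr+1)$ evaluations in expectation.

Let $\omega_B$ be the positive part of the largest bid for $B$, so that $\ALG=\E\sum_B\omega_B$. Let $\omega_B^{-a}\le\omega_B$ be the same quantity with the bid of $a$ left out. It is independent of whether $a$ samples $B$.

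\emph{Case $p>1/32$.} Here the bundles are single tasks, and the charging argument is that of \cite{FHK,SLS}. For $j\in O_a$, let $y_j$ be the positive part of $\Delta f_a(j|\TT_a)$ at the auction of $j$. At termination,
\[
f_a(\TT_a\cup O_a)\le f_a(\TT_a)+\sum_{j\in O_a\setminus\TT_a}y_j .
\]
Condition on the earlier auctions and on the other bids for $j$. If $y_j\le\omega^{-a}_{\{j\}}$, the term of $j$ is at most $\omega_{\{j\}}$. Otherwise $a$ wins $j$ exactly when it samples $j$, so the term has mean $(1-p)y_j$, while $\omega_{\{j\}}$ has mean at least $py_j$. As $p\le1/2$, the expected term is at most $\frac{1-p}p\E[\omega_{\{j\}}]$ in both cases. Hence $\E\sum_af_a(\TT_a\cup O_a)\le\ALG/p$. The left side is at least $\OPT$ for monotone utilities, and at least $(1-p)\OPT$ in general by Claim~\ref{cl:sparse}.

\emph{Case $p\le1/32$.} Let $\mathcal B_a$ be the set of bundles that meet $O_a$. Let $U_a$ be the union of those that $a$ samples, and let $W_a=\bigcup_{B\in\mathcal B_a}X_{a,B}$. Given $U_a$, the set $W_a$ is distributed as $U_a(1/2)$. By Claim~\ref{cl:random},
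\[
\E[f_a(W_a)]\ge\tfrac14\E[f_a(O_a\cap U_a)]\ge\tfrac\sigma4f_a(O_a),
\]
where concavity is applied to the submodular function $\mathcal C\mapsto f_a(O_a\cap\bigcup\mathcal C)$ on sets of bundles. Given $W_a$, a task lies in $\TT_a\setminus W_a$ with probability at most $\sigma$, because its bundle must be outside $\mathcal B_a$ and be sampled. Claim~\ref{cl:sparse} gives $\E[f_a(\TT_a\cup W_a)]\ge(1-\sigma)\E[f_a(W_a)]$.

On the other hand, $\Delta f_a(W_a|\TT_a)$ is at most the sum of the bids of $a$ for the bundles of $\mathcal B_a$ that it sampled but did not receive. Each such bid is at most $\omega_B^{-a}$, so the sum has mean at most $\sigma\sum_{B\in\mathcal B_a}\E[\omega_B]$. A bundle belongs to at most $s$ of the sets $\mathcal B_a$. Therefore
\[
\tfrac14\sigma(1-\sigma)\OPT\le\E\sum_af_a(\TT_a\cup W_a)\le(1+\sigma s)\ALG .
\]
Since $\sigma\le1/4$ and $\sigma s\le1/2$, we obtain $\ALG\ge\sigma\OPT/8=p\,\OPT$.
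\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
Phase 1 costs $O(\lambda)$ evaluations per agent. If $k<2/q$, then \eqref{eq:Z0} gives $\ALG\ge\OPT/(4k)\ge q\,\OPT/8\ge p\,\OPT$, and nothing remains to be proved. Assume that $k\ge2/q$. An agent that withdraws has made at least $\max\{1,q^2r\}$ evaluations in Phase 2. By part (a), Phase 3 increases its expected cost by at most a constant factor. It thus suffices to bound the cost of Phase 2.

\emph{Individual complexity.} A turn costs at most $q^2r+2\max|D|$, where the maximum is over its rounds. Each $|D|$ is stochastically dominated by a binomial variable $N$ with mean $\gamma r$, and $\E[(N-2\gamma r)^+]\le\Var N/(4\gamma r)\le1$. Hence $\E\max|D|\le2\gamma r+L$. The stated bound follows from $L\le q^2r+1$ and $\gamma\le\min\{q,1/(qk)\}$.

\emph{Total complexity.} Whatever the outcome of Phase 1, the expected cost of Phase 2 is at most $2kL\gamma r=2qn$. The failure event of Lemma~\ref{lem:scale} therefore contributes $O(q^3n)$. Now fix an outcome of Phase 1 with $Z_0\ge\max\{M,V\}/192$.

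If $M=0$, all utilities vanish and no task is ever claimed. In this degenerate case the convention for $\mu_a=0$ in line~\ref{ln:cap} is implemented as described in Remark~\ref{rem:zero} below, at cost $O(\lambda)$ per round. Otherwise $Z_0>0$, and so every $\mu_a$ is positive.

Consider a round that is executed, and condition on the state at its start. There are $O(\lambda)$ possible thresholds below $2\mu/q^2$. A task with a threshold of at least $2\mu/q^2$ has $v_j>\mu/q$, and there are at most $qZ_a/\mu=q^2r$ such tasks. Since $1/b=O(q^2)$, we get $\E[m_0]=O(\lambda+q^2\gamma r)$. By Lemmas~\ref{lem:search} and~\ref{lem:sweep} and by \eqref{eq:sub}, the expected cost of the round is at most a constant times
\begin{equation}\label{eq:round}
\lambda+q^2\gamma r+\lambda\frac{\phi_a(\gamma/2)}{z_a}+\lambda^3\frac{z_a\E[\Gamma]}{\mu_a^2}+\lambda^3\frac{\E[H]}{\mu_a}.
\end{equation}
Moreover, Lemma~\ref{lem:neg} and \eqref{eq:sub} give $\E[H]\le2\gamma(f_a(A)+\phi_a(\gamma))$.

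By \eqref{eq:price}, $G_a\le M\le192Z_a$. Since $Z_1=Z_0$ and $Z_{a+1}=Z_a+G_a$, every run satisfies
\[
R:=\sum_a\frac{G_a}{Z_a}=O\Big(\sum_a\ln\frac{Z_a+G_a}{Z_a}\Big)=O\Big(\ln\frac{Z_0+kM}{Z_0}\Big)=O(\ln k).
\]
We now sum \eqref{eq:round} over at most $kL$ rounds and take expectations. The first two terms give $O(\lambda q^2k^2+\lambda k+q^3n)$. For the other three we use $L\gamma=q$, \eqref{eq:conc} and \eqref{eq:price}:
\begin{align*}
\sum_a\frac{L\phi_a(\gamma/2)}{z_a}&\le\frac{qkV}2\cdot\frac{qr}{Z_0\sqrt{qk}}\le96\,qr\sqrt{qk},\\
\E\sum_{\text{rounds}}\frac{z_a\Gamma}{\mu_a^2}&=qr\sqrt{qk}\;\E[R],\\
\E\sum_{\text{rounds}}\frac H{\mu_a}&\le2q^2r\,\E\sum_a\frac{2G_a+\phi_a(\gamma)}{Z_a}\le4q^2r\,\E[R]+384\,qr .
\end{align*}
As $qk\ge2$, these three terms contribute $O(\lambda^3p^{3/2}r\sqrt k\ln k)$. If $k\le p^{-4}$, then $\ln k\le4\lambda$. If $k>p^{-4}$, then $\lambda\le\ln k$ and $p^3k\ge k^{1/4}$, so the contribution is $O(p^3n\,k^{-1/8}\ln^4k)=O(p^3n)$. This proves the bound on the total complexity.

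\emph{Approximation guarantee.} Consider an executed round of agent $a$, and condition on the state at its start. If $\mu=0$, the prices outside $A$ vanish and we put $\theta_j=0$. For $j\in O_a\setminus A$, the event $j\in D$ has probability $\gamma$ and is independent of $\delta_j$. If $j\in D$ and $\delta_j>\theta_j$, then $j$ is offered with probability at least $1/2$, by Lemma~\ref{lem:search}. Its marginal gain is then at least $\delta_j>\theta_j\ge2v_j$, so its price rises by at least $\delta_j-\theta_j$. Thus
\begin{equation}\label{eq:gain}
\E[\Gamma]\ge\frac\gamma2\sum_{j\in O_a\setminus A}\big(\E[\delta_j^+]-\theta_j\big)\ge\frac\gamma2\Big(\E[f_a(A\cup D\cup O_a)]-f_a(A)-\phi_a(\gamma)-\sum_{j\in O_a\setminus A}\theta_j\Big),
\end{equation}
where the second step uses submodularity and \eqref{eq:sub}.

Let $\zeta_a$ be the probability that $a$ withdraws. The event $\mathcal E$ that a given round of $a$ is executed has probability at least $1-\zeta_a$. A task is ever drawn by $a$ with probability at most $L\gamma=q$. Given $\mathcal E$, it therefore lies in $A\cup D$ with probability at most $q/\Pr[\mathcal E]$. Claim~\ref{cl:sparse} yields
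\[
\E\big[\mathbf 1_{\mathcal E}\,f_a(A\cup D\cup O_a)\big]\ge(1-\zeta_a-q)f_a(O_a).
\]
Next, $\theta_j\le\mu_a+2v_j/q$ and prices never fall. Hence $\theta_j\le\bar\theta_j:=(Z_0+G)/(qr)+2\bar v_j/q$, where $\bar v_j$ is the final price, and $q\sum_j\bar\theta_j=Z_0+3G$. We also have $f_a(A)\le2G_a$, and $q\sum_a\phi_a(\gamma)\le q\gamma kV\le\E[Z_0]$. The sets $O_a$ are disjoint, so summing \eqref{eq:gain} over all rounds and agents gives
\[
2\,\E[G]\ge q\sum_a(1-\zeta_a-q)f_a(O_a)-2q\,\E[G]-2\,\E[Z_0]-3\,\E[G].
\]
By part (a), $\E[Z']\ge q\sum_a\zeta_af_a(O_a)$. Combining the two inequalities,
\[
q(1-q)\OPT\le(5+2q)\E[G]+2\,\E[Z_0]+\E[Z']\le(8+2q)\ALG .
\]
Since $q=9p\le1/32$, this implies $\ALG\ge p\,\OPT$.
\end{IEEEproof}

\begin{remark}[Rounds with $\mu_a=0$]\label{rem:zero}
So that identically zero utilities are not scanned, a round with $\mu_a=0$ and $D\ne\emptyset$ starts with a check. The agent evaluates $f_a(A\cup X)$, and offers the tasks of $D$ only if this value differs from $f_a(A)$. The round still uses at most $2|D|$ evaluations, and at most one if $f_a\equiv0$. If $j\in D$ has $\delta_j>0$, then at least one of the two states of $j$ in $X$ gives a value different from $f_a(A)$. So $j$ is offered with probability at least $1/2$, which is all that \eqref{eq:gain} requires. This check is part of GSTA as analysed in Theorem~\ref{thm:main}.
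\end{remark}

\section{Hard Instances}\label{sec:hard}

This section compares the proposed algorithms with all possible algorithms, using two families of monotone utilities.

\begin{theorem}\label{thm:lower}
Let $1000/k\le p\le1$. Every adaptive randomised algorithm with guarantee $p$ for monotone utilities has total complexity $\Omega(\Psi)$, with $\Psi$ as in \eqref{eq:psi}, and individual complexity $\Omega(p^2r+p)$.
\end{theorem}

In both families, $Q$ denotes the expected number of evaluations on a random instance. It is at most the total complexity.

\subsection{Additive Case}

Put
\[
\kappa=p^3k,\qquad\rho=\tfrac12\min\{1,\sqrt\kappa\},\qquad\beta=1000\rho/p\ge500 .
\]
Each task-agent pair $u$ is independently \emph{special} with probability $1/k$, \emph{plain} with probability $\rho$, and \emph{void} otherwise. Its weight $w_u$ is $\beta+\xi_u$, $\xi_u$ or $0$, respectively. The $\xi_u$ are independent, with density $\varphi(x)=\frac2\pi\sin^2x$ on $(0,\pi)$ and zero elsewhere. The utilities are $f_a(S)=\sum_{j\in S}w_{(j,a)}$. The argument below is a Hellinger-affinity comparison in the manner of Le Cam \cite{LeCam}, and $\varphi$ is the classical density of least Fisher information on an interval.

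Fix the random bits of the algorithm for now. An evaluation returns the inner product of $w$ with a $0/1$ vector. We may assume that no evaluation is repeated, and that the algorithm halts on answers that no valid instance produces. It is then defined for all $w\in\mathbb R^n$. The \emph{history} $\tau$ of a run is its list of evaluated vectors together with its output, without the answers. There are finitely many histories. The set $\Omega_\tau$ of weight vectors with history $\tau$ is invariant under adding a vector orthogonal to all vectors of $\tau$, because this changes no answer.

Let $\UU$ be the set of plain pairs. Let $P=P(\tau)$ be the orthogonal projection of $\mathbb R^{\UU}$ onto the span of the evaluated vectors restricted to $\UU$. Its trace is at most the number of evaluations. For $u\in\UU$, define
\[
\epsilon_u(t)=2P_{uu}+4t^2\sum_{v\in\UU\setminus\{u\}}\frac{P_{uv}^2}{\sin^2w_v}.
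\]

\begin{lemma}\label{lem:shift}
Fix $\UU$, a pair $u\in\UU$ and the weights outside $\UU$. Let $\E_x$ denote expectation over the other plain weights when $w_u$ is set to $x\in\mathbb R$. For every function $g$ from histories to $[0,1]$, and all $x,y$ with $|y-x|\le t$,
\begin{align}
\E_y[g]&\le2\,\E_x[g]+2\,\E_x[\epsilon_u(t)],\label{eq:up}\\
\E_x[g]&\le12\,\E_y[g]+2\,\E_x[\epsilon_u(t)].\label{eq:down}
\end{align}
\end{lemma}

\begin{IEEEproof}
For $\xi\in(0,\pi)$ and real $c$,
\begin{equation}\label{eq:sin}
\sqrt{\varphi(\xi-c)\varphi(\xi+c)}\ge\varphi(\xi)\big(1-c^2/\sin^2\xi\big)^+ .
\end{equation}
If $|c|\ge\sin\xi$, the right side is zero. Otherwise $\xi\pm c\in(0,\pi)$, and \eqref{eq:sin} follows from the identity $\sin(\xi-c)\sin(\xi+c)=\sin^2\xi-\sin^2c$.

Let $y'=2x-y$. Write $\xi$ now for the vector of the other plain weights, and $\Phi$ for its product density. Consider a history $\tau$ with $P_{uu}\le1/2$. The vector $(I-P)\mathbf e_u/(1-P_{uu})$, extended by zeros, is orthogonal to all vectors of $\tau$, and its $u$-coordinate is $1$. Put $c_v=(y-x)P_{uv}/(1-P_{uu})$ for $v\in\UU\setminus\{u\}$. By invariance, $(\xi,y)\in\Omega_\tau$ if and only if $(\xi+c,x)\in\Omega_\tau$. The same holds with $y'$ and $-c$. Hence the probabilities of $\tau$ under $y$ and $y'$ are the integrals of $\Phi(\xi-c)$ and $\Phi(\xi+c)$ over the same set $\Omega^x_\tau=\{\xi:(\xi,x)\in\Omega_\tau\}$.

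We apply the Cauchy--Schwarz inequality, then \eqref{eq:sin} and the inequality $\prod_v(1-s_v)^+\ge1-\sum_vs_v$ for $s_v\ge0$:
\begin{align}
\sqrt{\E_y[g]\,\E_{y'}[g]}&\ge\sum_{\tau:\,P_{uu}\le1/2}g(\tau)\int_{\Omega^x_\tau}\sqrt{\Phi(\xi-c)\Phi(\xi+c)}\,d\xi\nonumber\\
&\ge\E_x\Big[g\,\mathbf 1_{P_{uu}\le1/2}\Big(1-\sum_v\frac{c_v^2}{\sin^2w_v}\Big)\Big]\ \ge\ \E_x[g]-\E_x[\epsilon_u(t)].\label{eq:aff}
\end{align}
The last step uses $\mathbf 1_{P_{uu}>1/2}\le2P_{uu}$ and $c_v^2\le4t^2P_{uv}^2$.

Write $\alpha=\E_x[g]$ and $\epsilon=\E_x[\epsilon_u(t)]$. Applying \eqref{eq:aff} to $1-g$ gives $1-\E_y[g]/2\ge\sqrt{1-\E_y[g]}\ge1-\alpha-\epsilon$, which is \eqref{eq:up}. For \eqref{eq:down} we may assume that $\alpha>2\epsilon$. Then \eqref{eq:up} gives $\E_{y'}[g]\le3\alpha$, and \eqref{eq:aff} gives $\alpha^2/4\le3\alpha\,\E_y[g]$.
\end{IEEEproof}

\begin{lemma}\label{lem:trace}
There is an absolute constant $C$ such that $\E\sum_{u\in\UU}\epsilon_u(t)\le Ct^2Q$ for all $t\ge1$.
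\end{lemma}

\begin{IEEEproof}
Let $J=\E\sum_{u\in\UU}P_{uu}/\sin^2w_u$. This is finite, since $P_{uu}\le1$ and $\E[\sin^{-2}\xi_u]=2$. From $\sum_uP_{uv}^2=P_{vv}$ and the bound on the trace,
\begin{equation}\label{eq:J}
\E\sum_{u\in\UU}\epsilon_u(t)\le2Q+4t^2J .
\end{equation}
It remains to show that $J=O(Q)$. Put $c_0=1/(32\pi^2)$. The terms with $\sin w_u\ge c_0$ contribute at most $Q/c_0^2$ to $J$. In the setting of Lemma~\ref{lem:shift}, the remaining contribution of $u$ is
\[
\frac2\pi\int_{y\in(0,\pi):\,\sin y<c_0}\E_y[P_{uu}]\,dy\le2c_0\sup_{y\in(0,\pi)}\E_y[P_{uu}]\le2c_0\,\E_x\big[2P_{uu}+2\epsilon_u(\pi)\big]
\]
for every $x\in(0,\pi)$, by \eqref{eq:up} with $g=P_{uu}$. Average over $x$ with density $\varphi$, sum over $u$, and use \eqref{eq:J}. This gives
\[
J\le Q/c_0^2+2c_0(6Q+8\pi^2J)=(c_0^{-2}+12c_0)Q+J/2,
\]
as required.
\end{IEEEproof}

\begin{lemma}\label{lem:add}
If $p\ge1000/k$, then guarantee $p$ on the additive family requires $Q=\Omega(p^3n+p^{3/2}r\sqrt k)$.
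\end{lemma}

\begin{IEEEproof}
Let $N_1$ and $N_2$ be the expected numbers of plain and special pairs in the output. We apply Lemma~\ref{lem:shift} to the indicator that $u$ is in the output, and recall that the type of $u$ is independent of all other pairs. Making a plain pair void changes its weight by at most $\pi$, and making it special adds $\beta$. Hence
\begin{align*}
\Pr[u\text{ is output}\mid\text{plain}]&\le12\Pr[u\text{ is output}\mid\text{void}]+2\,\E[\epsilon_u(\pi)\mid\text{plain}],\\
\Pr[u\text{ is output}\mid\text{special}]&\le2\Pr[u\text{ is output}\mid\text{plain}]+2\,\E[\epsilon_u(\beta)\mid\text{plain}].
\end{align*}
A pair is void with probability at least $1/4$, and the output has at most $r$ pairs. Summing over $u$ and using Lemma~\ref{lem:trace}, we obtain
\[
N_1\le48\rho r+2C\pi^2Q,\qquad N_2\le\frac2{\rho k}\big(N_1+C\beta^2Q\big).
\]
These inequalities are linear, so they also hold after averaging over the random bits.

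Suppose that $Q\le c\,r\max\{\kappa,\sqrt\kappa\}$ for a sufficiently small constant $c$. If $\kappa\ge1$, then $N_1\le r=2\rho r$. If $\kappa<1$, then $Q\le2c\rho r$. In both cases $N_1\le49\rho r$ and $\rho Q\le c\,r\kappa/2$. Therefore
\[
N_2\le98r/k+10^6Cc\,pr\le pr/10 .
\]
The expected value of the output is at most $\pi N_1+2\beta N_2<0.36\,p\beta r$. However, each task has a special pair with probability at least $1-1/e$, so $\E[\OPT]>0.63\,\beta r$. This contradicts the guarantee. Finally, $r\kappa=p^3n$ and $r\sqrt\kappa=p^{3/2}r\sqrt k$.
\end{IEEEproof}

\subsection{Budget-Additive Case}

The second family hides one valuable task behind a saturating utility, as in the lower bounds of \cite{Kuhnle,LFKK}. Fix $\TT'\subseteq\TT$ of size $h=\min\{r,k\}$. Each agent is independently \emph{active} with probability $h/(2k)$, and an active agent has a uniformly random \emph{key} in $\TT'$. Let $f_a(S)=1$ if $a$ is active and $S$ contains its key. Otherwise let $f_a(S)=\min\{1,p|S\cap\TT'|/8\}$. This is the minimum of $1$ and a non-negative additive function, so it is monotone and submodular.

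\begin{lemma}\label{lem:budget}
If $p\ge1000/k$, then guarantee $p$ on this family requires $Q=\Omega(p^2kh+pk)$.
\end{lemma}

\begin{IEEEproof}
The optimum is at least the number of distinct keys, so $\E[\OPT]\ge(1-e^{-1/2})h\ge0.39h$. The output is worth at most $ph/8$ plus the number of agents that receive their key.

Fix the random bits and the utilities of all agents except $a$. In the run where $a$ is inactive, suppose that $f_a$ is evaluated $Q_a$ times and that $a$ receives $S_a$. Sets with at least $8/p$ tasks of $\TT'$ have value $1$ for every key. If the key avoids all other sets on which $f_a$ is evaluated, the run is unchanged. Hence, with $m=\min\{8/p,h\}$, at most $mQ_a+|S_a\cap\TT'|$ choices of the key lead to $a$ receiving it.

Each choice has probability $1/(2k)$, and $a$ is inactive with probability at least $1/2$. The expected number of agents that receive their key is therefore at most $(mQ+h)/k$. The guarantee implies $0.39ph\le ph/8+(mQ+h)/k$, and so $Q\ge phk/(4m)=\max\{p^2kh/32,\,pk/4\}$.
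\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Lemmas~\ref{lem:add} and~\ref{lem:budget} give the bound on the total complexity. For the individual complexity, apply this bound to $k'=\lceil1000/p\rceil\le k$ agents, and give the other agents zero utility. On some instance, one of the $k'$ agents makes $\Omega(p^{3/2}r/\sqrt{k'}+p)=\Omega(p^2r+p)$ evaluations in expectation.
\end{IEEEproof}

\begin{corollary}\label{cor}
Let $1000/k\le p\le1/2$. Let $Q^*$ and $I^*$ be the least total and individual complexities of an algorithm with guarantee $p$ for monotone utilities.
\begin{enumerate}
\item $I^*=\Theta(p^2r+p)$.
\item If $r\le k$, then $Q^*=\Theta(p^2n+pk)$. If $r\ge k$, then $Q^*=\Omega(\Psi)$ and $Q^*=O(\lambda^4\Psi+\lambda k)$.
\item If $p\le1/300$, $k\ge\lambda^8/p^3$ and $r\ge\lambda k/p$, then $Q^*=\Theta(p^3n)$ and $I^*=\Theta(p^2r)$, and GSTA attains both.
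\end{enumerate}
The same statements hold for non-monotone utilities when $p\le1/4$.
\end{corollary}

\begin{IEEEproof}
The lower bounds are Theorem~\ref{thm:lower}. BSTA gives the upper bound on $I^*$. It also gives the upper bound on $Q^*$ when $r\le k$ or $p>1/300$. For non-monotone utilities it is run with parameter $2p$, since $2p(1-2p)\ge p$. GSTA gives the remaining bounds. Under the assumptions of the third statement, every term of its total complexity is $O(p^3n)$, and every term of its individual complexity is $O(p^2r)$.
\end{IEEEproof}

\section{Conclusions and Future Work}\label{sec:con}

This paper determines how the cost of submodular task allocation depends on the required guarantee. Sampling alone reduces the cost in proportion to $p$. With bundling and group testing, the load of the busiest agent falls as $p^2$, and the total load of a large team with many tasks falls as $p^3$. Both rates are optimal, and neither depends on monotonicity.

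The constants have not been optimised, and no simulations were carried out, so the advantage established here is asymptotic in $1/p$. A version with practical constants is one direction for future work. Another is to remove the factors $\lambda$ from the secondary terms and the additive term $\lambda k$. It also remains open whether one algorithm can be optimal in both total and individual complexity when $k<p^{-3}$, and whether the turns of GSTA can be taken in parallel at the same cost.

\end{document}
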